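\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dnn}{\mathrm{dnn}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\W}{\mathcal W}

\begin{document}
\title[Random tensors are not the worst case]{Random Tensors Are Not the Worst Case for Semidefinite Relaxations of Best Rank-One Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
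We study the worst case error of the doubly nonnegative (DNN) relaxation for best nonnegative rank-one approximation, and of the sum of squares (SOS) relaxation which it strengthens. For a random form of degree $D$ in $n$ variables, the SOS error is about $n^{(D-2)/4}$ times the range of the form. This has been the best known lower bound. We prove that it is not the true order. For every symmetric or partially symmetric format with even degrees, total degree $D\geq4$ and all dimensions equal to $n$, both relaxations can err by a factor $n^{(D-2)/4+\varepsilon_D}$, where $\varepsilon_D>0$. For biquadratic forms, a second construction based on induced matchings raises the exponent from $1/2$ to $0.524$. It also gives states on $\mathbb C^n\otimes\mathbb C^n$ with positive partial transpose whose robustness of entanglement is at least $n^{0.524}$.
\end{abstract}
\keywords{Tensor, rank-one approximation, doubly nonnegative relaxation, sum of squares, approximation bound, biquadratic form}
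\maketitle

\section{Introduction}\label{sec:intro}
Many methods for nonnegative tensor factorization work on one rank-one term at a time. Hu, Sun and Toh \cite{HST} wrote this step, and also the test for copositivity of a tensor, as the minimization of a multi-form $f$ over the nonnegative part of a product of spheres. The problem is NP-hard, and they proposed a doubly nonnegative (DNN) relaxation for it. This relaxation adds sign constraints to the sum of squares (SOS) relaxation that is standard for best rank-one approximation and for biquadratic optimization \cite{LNQY,Nie,NW}.

Both relaxations are often exact in experiments, and one would like to know how badly they can fail. The usual measure is the ratio
\begin{equation}\label{eq:ratio}
\frac{f_{\max}-f_{\dnn}}{f_{\max}-f_{\min}},
\end{equation}
where $f_{\dnn}$ is the value of the relaxation. Let $f$ have total degree $D$, and let every group of variables have dimension $n$. Following Nie \cite{Nie}, Hu, Sun and Toh bounded \eqref{eq:ratio} by $O(n^{D/2})$. Guarantees of order $n^{D/2-1}$ for SOS relaxations are proved in \cite{BGGLT,JWX}. The lower bounds come from random forms, on which the SOS ratio is about $n^{(D-2)/4}$ \cite{HSS,BGL}. As noted in \cite{BGGLT}, this is only the square root of the upper bound. For biquadratic forms the same order $\sqrt n$ arises from the volume estimates of Aubrun and Szarek \cite{AS}. To our knowledge, no instance in these formats was known to be polynomially harder than a random one.

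This article shows that such instances exist in every format with even degrees and $D\geq4$. The ratio \eqref{eq:ratio} can exceed $n^{(D-2)/4+\varepsilon_D}$ for a constant $\varepsilon_D>0$ (Theorem~\ref{thm:general}), and for biquadratic forms it can exceed $n^{0.524}$ (Theorem~\ref{thm:biquadratic}). The same bounds follow for the SOS relaxation. Hence the guarantees known for these relaxations on random tensors cannot be extended to all tensors. We do not determine the exact exponent.

In the proof for random forms, the coefficient tensor is itself used as a table of moments, and a multiple of the identity is added to make the moment matrix positive semidefinite. The cost of this correction depends on the size $n^{D/2}$ of the unfoldings of the tensor. We lower the cost by confining the unfoldings to polynomially smaller subspaces. The relaxation must regard these subspaces as filled with rank-one tensors. True rank-one tensors, on the other hand, must be no closer to them than to random subspaces, since otherwise the true optimum grows as well. We call a matrix with these two properties a \emph{seed}. The main work is to construct seeds and to make several of them act together.

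Several ingredients are borrowed. Lemma~\ref{lem:base} applies Reznick's rescaling argument \cite{Rez} to Choi's form \cite{Choi}. Lemma~\ref{lem:power} controls tensor powers by local measurements, in the manner of Piani \cite{Pia}. Taking a power and then shrinking it at random is analogous to Feige's construction for the Lov\'asz theta function \cite{Fei}. The seed of Section~\ref{sec:biquadratic} adapts the induced matchings of Alon, Moitra and Sudakov \cite{AMS}, and its partial transpose is handled as for the signed swap operators in \cite{HPHH}.

Section~\ref{sec:prelim} fixes notation and collects the probabilistic tools. Section~\ref{sec:homo} treats general multi-forms: it deals with the sign constraints (Section~\ref{sec:signs}), constructs seeds (Section~\ref{sec:seeds}) and proves the lower bound (Section~\ref{sec:bound}). Section~\ref{sec:biquadratic} gives the explicit exponent for biquadratic forms. Open questions are listed in the last section.

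\section{Preliminaries}\label{sec:prelim}
For vectors and tensors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. We write $\|\W\|_{\spec}$ for the maximum of $\langle\W,\bx_1\otimes\dots\otimes\bx_D\rangle$ over unit vectors. Each statement below has a size parameter $N$, which is $n$, $K$ or $2^m$, and all dimensions in it are at most $N^{O(1)}$. The notation $X\lesssim Y$ means $X\leq C(\log N)^CY$, where $C$ depends only on $D$.

\subsection{DNN relaxation}
Let $\bx=(\bx^{(1)},\dots,\bx^{(p)})\in(\R^n)^p$. A \emph{multi-form of format} $(d_1,\dots,d_p)$ is a polynomial that is homogeneous of degree $d_i$ in each $\bx^{(i)}$. Throughout, the $d_i$ are positive and even, and $D:=\sum_id_i=2\tau\geq4$. Put $g(\bx):=\prod_i\|\bx^{(i)}\|^{d_i}$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ subject to $\|\bx^{(i)}\|=1$ and $\bx^{(i)}\geq\mathbf 0$. The DNN relaxation of \cite{HST} is
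\begin{equation}\label{eq:dnn}
f_{\dnn}:=\min\big\{L(f):\ L(g)=1,\ L(q^2)\geq0\ \text{for all }q,\ L(\bx^\alpha)\geq0\ \text{for all }\alpha\big\}.
\end{equation}
Here $L$ is a linear functional on the multi-forms of the given format, and $q$ has format $(d_1/2,\dots,d_p/2)$. The SOS relaxation omits the last constraint, so its value is at most $f_{\dnn}$.

We say that $f$ \emph{has gap} $\gamma>1$ if
\[
|f|\leq1\ \text{on the whole multi-sphere}\qquad\text{and}\qquad f_{\dnn}\leq-\gamma.
\]
This has the following consequences.
\begin{enumerate}
\item The ratio \eqref{eq:ratio} is at least $(\gamma-1)/2$, and so is its analogue for the SOS relaxation on the multi-sphere.
\item The tensor of $2g-f$ has a best nonnegative rank-one approximation of norm between $1$ and $3$. The relaxation estimates this norm as at least $\gamma+2$.
\item The tensor of $f+2g$ is strictly copositive. Yet for $t<\gamma$, the form $f+tg$ is not a sum of squares plus a form with nonnegative coefficients.
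\end{enumerate}

\subsection{Positive functionals and bipartite matrices}
A \emph{positive functional} is a linear functional $L$ on the polynomials of degree at most $D$ such that $L(q^2)\geq0$ whenever $\deg q\leq\tau$. Its \emph{mass} is
\[
|L|:=L\big((1+\|\bx\|^2)^\tau\big).
\]
Sums and linear substitutions preserve positivity. The product of positive functionals in disjoint sets of variables is nonnegative on $q^2$ whenever $q$ has degree at most $\tau$ in each set, because its moment matrix is a Kronecker product.

Let $P\succeq0$ be a matrix on $\R^a\otimes\R^b$. Its partial traces are the $a\times a$ matrix $P_A$ and the $b\times b$ matrix $P_B$. Its partial transpose is given by $P^\Gamma_{(i,l),(k,j)}:=P_{(i,j),(k,l)}$. Viewing vectors of $\R^a\otimes\R^b$ as $a\times b$ matrices, define
\[
h_k(P):=\max\{\langle\psi,P\psi\rangle:\ \langle\psi,\psi\rangle=1,\ \rank\psi\leq k\}.
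\]
Summing over a basis of one factor gives
\begin{equation}\label{eq:marginal}
\|P_A\|\leq b\,h_1(P),\qquad\|P_B\|\leq a\,h_1(P).
\end{equation}
If $P=CC^\T$ and $C$ has $R$ columns, we cut $C$ into \emph{slices} $C_1,\dots,C_a\in\R^{b\times R}$. They have Gram matrix $P_A$ and satisfy
\begin{equation}\label{eq:slices}
\sum_\alpha C_\alpha C_\alpha^\T=P_B,\qquad\Big\|\sum_\alpha C_\alpha^\T C_\alpha\Big\|=\|P\|,\qquad\Big\|\sum_\alpha u_\alpha C_\alpha\Big\|^2\leq h_1(P)\|\bu\|^2.
\end{equation}

\subsection{Random matrices and tensors}\label{sec:random}
Let $Z=\sum_s\xi_sA_s$, where the $A_s$ are fixed $N_1\times N_2$ matrices and the $\xi_s$ are independent standard Gaussians or independent random signs. The matrix Khintchine inequality \cite[Theorem~4.1.1]{Tro} states that
\begin{equation}\label{eq:khintchine}
\E\|Z\|\leq\sqrt{2\log(N_1+N_2)}\,\max\big\{\|\E ZZ^\T\|,\|\E Z^\T Z\|\big\}^{1/2}.
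\end{equation}
The last factor is the larger of the norms of the block row and the block column formed by the $A_s$. Let $\xi'$ be an independent copy of $\xi$. Applying \eqref{eq:khintchine} twice, as in \cite{HP}, gives
\begin{equation}\label{eq:chaos}
\E\Big\|\sum_{s,t}\xi_s\xi'_tA_{st}\Big\|\lesssim\max\|\mathbf A\|,
\end{equation}
where $\mathbf A$ runs over the four matrices obtained by appending each of $s$ and $t$ to the row index or to the column index. We also use decoupling \cite{PG}:
\begin{equation}\label{eq:decouple}
\E\Big\|\sum_{s,t}(\xi_s\xi_t-\delta_{st})A_{st}\Big\|\leq4\,\E\Big\|\sum_{s,t}\xi_s\xi'_tA_{st}\Big\|.
\end{equation}
This holds for Gaussians, and it holds for signs when all $A_{ss}=0$.

Let $\W$ be a centered Gaussian tensor of order $D$ with dimensions at most $\nu$. Suppose that $\langle\W,\bx_1\otimes\dots\otimes\bx_D\rangle$ has variance at most $\sigma^2$ for all unit vectors. A union bound over $1/(2D)$-nets of the spheres gives
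\begin{equation}\label{eq:net}
\E\|\W\|_{\spec}=O(\sigma\sqrt\nu).
\end{equation}
Finally, by the Paley--Zygmund inequality, a nonnegative quadratic form in centered Gaussians is at least half its mean with probability at least $1/12$. By Markov's inequality we can therefore choose an outcome in which one such lower bound holds while a bounded number of nonnegative random variables are at most a constant times their means. We call this a \emph{typical outcome}.

\section{Homogeneous Polynomials}\label{sec:homo}

\subsection{The sign constraints}\label{sec:signs}
We first show that, after a rotation, the last constraint in \eqref{eq:dnn} costs only logarithmic factors.

\begin{lemma}\label{lem:signs}
Let $f$ be a multi-form whose groups of variables have dimensions at most $n/2$, with $|f|\leq1$ on the multi-sphere. Let $L$ be nonnegative on squares, with $L(g)\lesssim1$ and $L(f)\leq-\gamma\leq-n^{1/4}$. For large $n$, there is a multi-form of the same format on $(\R^n)^p$ with gap $\gtrsim\gamma$.
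\end{lemma}

\begin{proof}
We may add variables on which $f$ does not depend and which the functional sets to zero. So it suffices to work in a common dimension $N\in[n/2,n]$ that is a power of two. Let $U$ act on each group of variables by a diagonal matrix of independent random signs, followed by an orthogonal matrix with entries $\pm N^{-1/2}$.

For a monomial $\bx^\beta$ of half the format, put $Y_\beta:=L((U\bx)^{2\beta})\geq0$. The expectation of $(U\bx)^{2\beta}$ is a combination of monomials $\bx^{2\alpha}$ with coefficients of size at most $D!N^{-\tau}$. We have $L(\bx^{2\alpha})\geq0$ and $\sum_\alpha L(\bx^{2\alpha})\leq L(g)$. Thus $\E Y_\beta\lesssim N^{-\tau}$.

Since $Y_\beta$ has degree at most $D$ in the signs, hypercontractivity \cite[Theorems~9.21 and 9.22]{OD} gives $(\E Y_\beta^r)^{1/r}\leq e^Dr^{D/2}\,\E Y_\beta$ for $r\geq2$. There are at most $N^\tau$ monomials $\bx^\beta$. Taking $r=\log N$, we find $U$ and $1\leq\omega\lesssim1$ such that $Y_\beta\leq\omega N^{-\tau}$ for all $\beta$.

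The $Y_\beta$ form the diagonal of a positive semidefinite moment matrix, so all its entries are at least $-\omega N^{-\tau}$. Let $\bar\bx$ be the point with all coordinates $N^{-1/2}$. The functional
\[
L'(q):=L(q(U\bx))+\omega\,q(\bar\bx)
\]
is then nonnegative on squares and on monomials. For $f'(\bx):=f(U^\T\bx)$ we have $L'(f')\leq\omega-\gamma$, while $1\leq L'(g)\lesssim1$. Dividing $L'$ by $L'(g)$ proves the claim.
\end{proof}

\subsection{Seeds}\label{sec:seeds}
The construction starts from a single small instance.

\begin{lemma}\label{lem:base}
There are a nonnegative biquadratic form $F(\bu,\bv)$ on $\R^3\times\R^3$ and a positive functional $L_0$ such that $L_0(F)<0$ and $L_0(\|\bu\|^{2i}\|\bv\|^{2j})=1$ for all $i+j\leq\tau$.
\end{lemma}

\begin{proof}
Choi \cite{Choi} found a nonnegative biquadratic form $F_0$ on $\R^3\times\R^3$ that is not SOS. Let $F_\epsilon$ be obtained from it by dividing $u_2,u_3,v_2,v_3$ by $\epsilon$. Suppose that $(\|\bu\|\|\bv\|)^{D-2}F_\epsilon$ is SOS for every $\epsilon>0$. Undo the substitution and let $\epsilon\to0$. As the SOS cone is closed, $(u_1v_1)^{D-2}F_0$ is SOS. Every polynomial squared in this sum is divisible by $(u_1v_1)^{\tau-1}$, so $F_0$ is SOS, a contradiction.

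Hence, for some $F=F_\epsilon$, there is a functional $\Lambda$ on the format $(D,D)$ that is nonnegative on squares and negative on $(\|\bu\|\|\bv\|)^{D-2}F$. Its moment matrix is nonzero, so we may normalize it by $\Lambda(\|\bu\|^D\|\bv\|^D)=1$. Define
\[
L_0(\bu^\alpha\bv^\beta):=\Lambda\big(\|\bu\|^{D-|\alpha|}\|\bv\|^{D-|\beta|}\bu^\alpha\bv^\beta\big)
\]
if $|\alpha|$ and $|\beta|$ are even, and $L_0(\bu^\alpha\bv^\beta):=0$ otherwise.

To check positivity, split $q$ into four parts according to the parities of the degrees in $\bu$ and $\bv$. The cross terms in $L_0(q^2)$ vanish. Each part can be homogenized with even powers of $\|\bu\|$ and $\|\bv\|$, so it contributes a value of $\Lambda$ on a sum of squares.
\end{proof}

Tensor powers turn this small violation into an exponential one.

\begin{lemma}\label{lem:power}
There is $\theta=\theta(D)>0$ with the following property. For every large $m$ there are integers $b\leq3^m$ and $R\leq9^m$, a matrix $P'\succeq0$ on $\R^{3^m}\otimes\R^b$, and a positive functional $L'$ with $|L'|\leq3^\tau$, such that $L'(\bu\bu^\T\otimes\bv\bv^\T)\succeq P'$ and
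\[
\tr P'\gtrsim1,\qquad\rank P'\leq R,\qquad h_1(P')\lesssim e^{-\theta m}/R,\qquad\max\{\|P'\|,\|P'_B\|\}\leq1/b.
\]
\end{lemma}

\begin{proof}
Let $\rho:=L_0(\bu\bu^\T\otimes\bv\bv^\T)$, a positive semidefinite matrix of trace one. For any matrix $X$, the form $\|\bu\|^2\|X\bv\|^2-(\bu^\T X\bv)^2$ is SOS by Lagrange's identity. Therefore
\begin{equation}\label{eq:reduction}
\rho\preceq I\otimes\rho_B.
\end{equation}
Take the product of $m$ copies of $L_0$, and substitute $\bu=\bu_1\otimes\dots\otimes\bu_m$ and $\bv=\bv_1\otimes\dots\otimes\bv_m$. This gives a positive functional $L_1$ of mass $3^\tau$ with $L_1(\bu\bu^\T\otimes\bv\bv^\T)=\rho^{\otimes m}$.

Choose positive semidefinite matrices $A_1,\dots,A_6$ which span the symmetric $3\times3$ matrices and sum to $I$. Write
\[
F=\sum_{s,t}w_{st}(\bu^\T A_s\bu)(\bv^\T A_t\bv),\qquad L_0(F)=-2\delta.
\]
Let $Q$ be the sum of $(\bigotimes_kA_{s_k})\otimes(\bigotimes_kA_{t_k})$ over all sequences with $\sum_{k=1}^mw_{s_kt_k}\leq-\delta m$. Then $0\preceq Q\preceq I$. We claim that, for some $\theta>0$,
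\begin{equation}\label{eq:test}
\tr\big(\rho^{\otimes m}(I-Q)\big)\leq e^{-\theta m}\qquad\text{and}\qquad h_1(Q)\leq e^{-\theta m}.
\end{equation}
The numbers $\tr(\rho(A_s\otimes A_t))$ form a probability distribution under which $w$ has mean $-2\delta$. So the first bound is Hoeffding's inequality.

For the second, fix unit vectors $\bx,\by\in\R^{3^m}$. Draw the sequences $(s_k)$ and $(t_k)$ independently, with probabilities $\bx^\T(\bigotimes_kA_{s_k})\bx$ and $\by^\T(\bigotimes_kA_{t_k})\by$. Given the earlier terms, $(s_k,t_k)$ has a law of the form $\tr(A_sX)\tr(A_tY)$, where $X,Y\succeq0$ have trace one. The conditional mean of $w_{s_kt_k}$ is thus an average of values of $F$, and is nonnegative. Azuma's inequality gives the second bound.

The matrix $\rho^{\otimes m}$ has at most $(m+1)^9$ distinct eigenvalues. Choose an eigenvalue $\lambda$, with spectral projection $\Pi$, such that $\lambda\tr\Pi\gtrsim1$. By \eqref{eq:test}, $\tr(\Pi(I-Q))\lesssim e^{-\theta m}\tr\Pi$. Hence the range of $\Pi$ has a subspace $V$ of dimension $R\geq\frac12\tr\Pi$ whose unit vectors $\psi$ satisfy $\langle\psi,(I-Q)\psi\rangle\lesssim e^{-\theta m}$. For such $\psi$ and a unit vector $\phi=\bx\otimes\by$,
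\[
|\langle\psi,\phi\rangle|\leq\langle\phi,Q\phi\rangle^{1/2}+\langle\psi,(I-Q)\psi\rangle^{1/2}\lesssim e^{-\theta m/2}.
\]
Let $P_1$ be $\lambda$ times the projection onto $V$. Then $P_1\preceq\rho^{\otimes m}$ and $\tr P_1\gtrsim1$. Since $\lambda R\leq1$, we also have $h_1(P_1)\lesssim e^{-\theta m}/R$.

Finally, $\rho_B^{\otimes m}$ has at most $(m+1)^3$ eigenspaces. For one of them, with an orthonormal basis forming the rows of $E\in\R^{b\times3^m}$, the matrix
\[
P':=(I\otimes E)P_1(I\otimes E)^\T
\]
has trace $\gtrsim1$. The corresponding eigenvalue is at most $1/b$. This gives $P'_B\preceq I/b$, and the $m$th tensor power of \eqref{eq:reduction} gives $P'\preceq I/b$. Compression increases neither the rank nor $h_1$. Set $L'(q):=L_1(q(\bu,E\bv))$. Its mass is at most $|L_1|$, because $\|\bv\|^2-\|E\bv\|^2$ is SOS.
\end{proof}

A matrix of trace one on $\R^a\otimes\R^b$ has $h_1\geq1/(ab)$, by averaging. We now apply random linear maps to the first factor, so that this bound is nearly attained even by $h_K$.

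\begin{proposition}[Seeds]\label{prop:seed}
For every large integer $K$ there are integers $a,b$ with $ab\leq K^{O(1)}$, a matrix $P\succeq0$ on $\R^a\otimes\R^b$ of trace one, and a positive functional $L$, such that
\[
\rank P\leq\frac{ab}{K},\qquad h_K(P)\lesssim\frac1{ab},\qquad L(\bu\bu^\T\otimes\bv\bv^\T)\succeq P,\qquad|L|\lesssim1.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:power} with $m=\lceil2\theta^{-1}\log K\rceil$, and put $a:=\lceil K^2R/b\rceil$. From $1\lesssim\tr P'\leq R/b$ we get $ab\lesssim K^2R$, and so
\begin{equation}\label{eq:hsmall}
h_1(P')\lesssim1/(ab).
\end{equation}
Let $G_1,\dots,G_K\in\R^{a\times3^m}$ have independent $N(0,1/a)$ entries. Define
\[
P:=\frac1K\sum_{k=1}^K(G_k\otimes I)P'(G_k\otimes I)^\T,\qquad L(q):=\frac1K\sum_{k=1}^KL'\big(q(G_k\bu,\bv)\big).
\]
Then $\rank P\leq KR\leq ab/K$ and $L(\bu\bu^\T\otimes\bv\bv^\T)\succeq P$. Also $\E\tr P=\tr P'\gtrsim1$. Since $\E\|G_k\bu\|^{2i}$ is a bounded multiple of $\|\bu\|^{2i}$ for $i\leq\tau$, we have $\E|L|=O(1)$.

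It remains to bound $h_K(P)$. Write $P'=CC^\T$ with $R$ columns, and put $C(\bu):=\sum_\alpha u_\alpha C_\alpha$. For $U=[\bx_1,\dots,\bx_K]\in\R^{a\times K}$, let $Z(U)$ be the block matrix whose $(t,k)$ block is $C(G_k^\T\bx_t)$. A unit vector of rank at most $K$ can be written as $\psi=\sum_t\bx_t\otimes\by_t$, where $\|U\|\leq1$ and $\by=(\by_1,\dots,\by_K)$ is a unit vector. Then $\langle\psi,P\psi\rangle=\|Z(U)^\T\by\|^2/K$, so
\[
h_K(P)\leq\frac1K\max_{\|U\|\leq1}\|Z(U)\|^2.
\]
Fix $U$ with $\|U\|\leq1$. By \eqref{eq:slices},
\[
\E Z(U)Z(U)^\T=\frac Ka\,U^\T U\otimes P'_B,\qquad\E Z(U)^\T Z(U)=\frac{\tr U^\T U}a\,I\otimes C^\T C.
\]
Both have norm at most $K/(ab)$. Hence \eqref{eq:khintchine} gives $\E\|Z(U)\|\lesssim\sqrt{K/(ab)}$.

Again by \eqref{eq:slices}, $\|Z(U)\|^2\leq h_1(P')\sum_{t,k}\|G_k^\T\bx_t\|^2$. So $\|Z(U)\|$ is a Lipschitz function of the standard Gaussian matrices $\sqrt a\,G_k$, with constant $\sqrt{h_1(P')/a}$. The ball $\|U\|\leq1$ has a $1/2$-net of size at most $5^{aK}$. As $Z$ is linear in $U$, the maximum over the ball is at most twice the maximum over the net. Gaussian concentration and \eqref{eq:hsmall} now give
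\[
\E\max_{\|U\|\leq1}\|Z(U)\|\lesssim\sqrt{K/(ab)}+\sqrt{aK}\sqrt{h_1(P')/a}\lesssim\sqrt{K/(ab)}.
\]
Take a typical outcome, and divide $P$ and $L$ by $\tr P$.
\end{proof}

\subsection{Worst case lower bound}\label{sec:bound}
We place a seed on every pair of modes of a Gaussian tensor. The quantity $h_1$ is not multiplicative under tensor products, so the seeds could interfere with one another. We prevent this by giving them widely separated sizes and using the bound on $h_K$.

\begin{theorem}\label{thm:general}
For every even $D\geq4$ there is $\varepsilon_D>0$ with the following property. For every format $(d_1,\dots,d_p)$ with even degrees summing to $D$, and for all large $n$, some multi-form of this format on $(\R^n)^p$ has gap
\[
n^{(D-2)/4+\varepsilon_D}.
\]
\end{theorem}

\begin{proof}
\emph{The form.} List the edges of the complete graph on $\{1,\dots,D\}$ as $e_1,\dots,e_J$. Let $K$ be large. For $j=1,\dots,J$, let $(a_j,b_j,P_j,L_j)$ be given by Proposition~\ref{prop:seed} with parameter $K_j$, where
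\[
K_1:=K,\qquad K_j:=\prod_{i<j}a_ib_i\geq K\quad(j\geq2).
\]
Then $\nu_0:=\prod_ja_jb_j\leq K^{\kappa}$ for some $\kappa=\kappa(D)$. Take $K=\lfloor(n/(2D))^{1/\kappa}\rfloor$, and let $\nu$ be the largest multiple of $\nu_0$ not exceeding $n/(2D)$. Thus $\nu\geq n/(4D)$.

Assign the space $\R^{a_j}$ to one end of $e_j$ and $\R^{b_j}$ to the other. Give each vertex one more space, its \emph{pad}, so that the tensor product of the spaces at the vertex is $\R^\nu$. On $(\R^\nu)^{\otimes D}$, let $\Sigma$ be the tensor product of $P_1,\dots,P_J$ and the identities of the pads, each identity being normalized to trace one. Let $\W$ be a centered Gaussian tensor with covariance $\Sigma$. Then $\E\|\W\|^2=1$.

\emph{Its spectral norm.} Let $\Sigma_j$ be obtained from $\Sigma$ by replacing $P_i$ with $I/(a_ib_i)$ for all $i>j$. Thus $\Sigma_0=I/\nu^D$ and $\Sigma_J=\Sigma$. The matrices $\Sigma_j$ and $\Sigma_{j-1}$ have the same factor on the spaces not belonging to $e_j$. This factor is $P_1\otimes\dots\otimes P_{j-1}$ tensored with a multiple of the identity. It can therefore be written as $\sum_\chi\chi\chi^\T$, where each $\chi$ has at most $K_j$ nonzero coordinates.

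Let $\phi=\bx_1\otimes\dots\otimes\bx_D$ with unit vectors $\bx_s\in\R^\nu$. Contracting $\phi$ with a standard basis vector of the spaces not belonging to $e_j$ gives an $a_j\times b_j$ matrix of rank at most one, since the two ends of $e_j$ are different vertices. So the contraction $\psi_\chi$ of $\phi$ with $\chi$ has rank at most $K_j$, and
\[
\langle\phi,\Sigma_j\phi\rangle=\sum_\chi\langle\psi_\chi,P_j\psi_\chi\rangle\lesssim\frac1{a_jb_j}\sum_\chi\langle\psi_\chi,\psi_\chi\rangle=\langle\phi,\Sigma_{j-1}\phi\rangle.
\]
Hence $\langle\phi,\Sigma\phi\rangle\lesssim\nu^{-D}$, and \eqref{eq:net} gives
\begin{equation}\label{eq:spec}
\E\|\W\|_{\spec}\lesssim\nu^{-(D-1)/2}.
\end{equation}

\emph{Its unfoldings.} Write $P_j=C^{(j)}(C^{(j)})^\T$ with $R_j\leq a_jb_j/K$ columns. Let $B$ be a set of $\tau$ vertices, with complement $B'$. Let $r_B$ be the product of the $R_j$ over the edges inside $B$. Let $o_B$ be the product of the dimensions of the remaining spaces at the vertices of $B$. Since $\tau\geq2$, there is an edge inside $B$, so
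\begin{equation}\label{eq:small}
r_Bo_B\leq\nu^\tau/K.
\end{equation}
Put
\[
C_B:=\Big(\bigotimes_{e_j\subseteq B}C^{(j)}\Big)\otimes I_{o_B},\qquad S_B:=\frac{C_BC_B^\T}{o_B}=\Big(\bigotimes_{e_j\subseteq B}P_j\Big)\otimes\frac{I}{o_B}.
\]
We can generate $\W$ by applying the $C^{(j)}$ to a tensor with independent Gaussian entries. Its unfolding with rows indexed by the modes in $B$ is then
\[
\W_B=C_BZ_BC_{B'}^\T.
\]
Here $Z_B$ is Gaussian with covariance $I_{r_B}\otimes I_{r_{B'}}\otimes\Sigma'$, and $\Sigma'$ is the part of $\Sigma$ belonging to the pads and to the edges between $B$ and $B'$. By \eqref{eq:marginal}, the two partial traces of $\Sigma'$ have norms $\lesssim1/o_B$ and $\lesssim1/o_{B'}$. Therefore \eqref{eq:khintchine} and \eqref{eq:small} give
\[
\E\|Z_B\|\lesssim\max\Big\{\frac{r_{B'}}{o_B},\frac{r_B}{o_{B'}}\Big\}^{1/2}\leq\Big(\frac{\nu^\tau}{Ko_Bo_{B'}}\Big)^{1/2}.
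\]
Fix a typical outcome, in which $\|\W\|^2\geq1/2$ and the bounds on $\|\W\|_{\spec}$ and on all $\|Z_B\|$ hold. There is then $t\gtrsim\sqrt{K/\nu^\tau}$ such that, for all $B$ and all vectors $X,Y$,
\begin{equation}\label{eq:cut}
t\,|\langle X,\W_BY\rangle|\leq\tfrac12\langle X,S_BX\rangle+\tfrac12\langle Y,S_{B'}Y\rangle.
\end{equation}

\emph{The functional.} For each $B$ we define a positive functional $L_B$ in $\bx_1,\dots,\bx_D$. Set $\bx_s=\mathbf 0$ for $s\notin B$. For $s\in B$, let $\bx_s$ be the tensor product of a vector $\xi_s$ and of the variables $\bu_j$ or $\bv_j$ that the edges inside $B$ assign to $s$. The $\xi_s$ are independent, and $\xi_s$ is uniform among the signed standard basis vectors of the product of the remaining spaces at $s$. Then apply the product of the $L_j$ with $e_j\subseteq B$, and average over the $\xi_s$.

Each coordinate of $\bx_s$ has degree at most one in each pair $(\bu_j,\bv_j)$, so $L_B$ is positive. Expanding $(1+\sum_s\|\bx_s\|^2)^\tau$ gives
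\[
|L_B|\leq(\tau+1)^\tau\prod_{e_j\subseteq B}|L_j|\lesssim1.
\]

Let $\deg q\leq\tau$. The part of $q$ that is odd in every $\bx_s$ with $s\in B$ must be of the form $q_B=\langle X_B,\bigotimes_{s\in B}\bx_s\rangle$. Since $L_B$ is invariant under each sign change $\bx_s\mapsto-\bx_s$,
\begin{equation}\label{eq:diagonal}
L_B(q^2)\geq L_B(q_B^2)\geq\langle X_B,S_BX_B\rangle.
\end{equation}
Define $L_\W$ by $L_\W(\bx_1\otimes\dots\otimes\bx_D):=\W$, with value zero on all other monomials. Then
\[
L_\W(q^2)=\sum_B\langle X_B,\W_BX_{B'}\rangle.
\]
By \eqref{eq:cut} and \eqref{eq:diagonal}, the functional $L:=\sum_BL_B-tL_\W$ is positive, and $|L|\lesssim1$.

Let $f:=\langle\W,\bx_1\otimes\dots\otimes\bx_D\rangle/\|\W\|_{\spec}$. Each $L_B$ vanishes on $f$, so \eqref{eq:spec} gives
\[
-L(f)=\frac{t\|\W\|^2}{\|\W\|_{\spec}}\gtrsim\sqrt K\,\nu^{-D/4}\,\nu^{(D-1)/2}=\sqrt K\,\nu^{(D-2)/4}.
\]
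Partition $\bx_1,\dots,\bx_D$ into sets of sizes $d_1,\dots,d_p$, and concatenate the $i$th set into $\bx^{(i)}$. Then $f$ has the required format, its groups have dimensions at most $n/2$, and $|f|\leq1$ on the multi-sphere. Moreover $L(g)\leq|L|$. Lemma~\ref{lem:signs} proves the theorem with $\varepsilon_D=1/(3\kappa)$.
\end{proof}

\section{Biquadratic Forms}\label{sec:biquadratic}
The constant $\varepsilon_D$ obtained above is very small. For the format $(2,2)$ we now give a more efficient construction. A symmetric matrix $\rho$ equals $L(\bu\bu^\T\otimes\bv\bv^\T)$ for a functional $L$ on biquadratic forms exactly when $\rho=\rho^\Gamma$. The functional is nonnegative on squares exactly when $\rho\succeq0$, and $L(g)=\tr\rho$.

\subsection{A seed from induced matchings}
Most pairs of points in $\{0,1\}^m$ are at Hamming distance about $m/2$. If two such pairs have the same midpoint, exchanging partners produces closer pairs, and these are rare. This is why the partial transpose in the next proof can be corrected cheaply.

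\begin{proposition}\label{prop:matching}
Let $m$ be large and even, and put $b=2^m$ and $R=8^{m/2}$. There are an integer $a$ within a factor two of $(64/27)^{m/2}$, and matrices $\rho\succeq P\succeq0$ on $\R^a\otimes\R^b$, such that
\[
\tr P=1,\qquad\rank P\leq R,\qquad h_1(P)\lesssim\frac1{ab},\qquad\rho=\rho^\Gamma,\qquad\tr\rho\lesssim1.
\]
\end{proposition}

\begin{proof}
Form $\mathcal I\subseteq\{0,1\}^m$ by keeping each point independently with probability $\pi:=(16/27)^{m/2}$. With high probability $a:=|\mathcal I|$ has the stated size. Call $(i,j)\in\mathcal I\times\{0,1\}^m$ an \emph{edge} if the Hamming distance $d(i,j)$ is $m/2$. The number of edges is $M=a\binom m{m/2}\gtrsim ab$.

Give the edges independent random signs $\xi_{ij}$. Group them by the integer vector $z=i+j$, which takes at most $\binom m{m/2}2^{m/2}\leq R$ values. Put
\[
\psi_z:=\sum_{\text{edges }(i,j):\ i+j=z}\xi_{ij}\,\mathbf e_i\otimes\mathbf e_j,\qquad P:=\frac1M\sum_z\psi_z\psi_z^\T.
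\]
Then $\tr P=1$ and $\rank P\leq R$.

We have $h_1(P)=\|\mathcal T\|_{\spec}^2/M$, where $\mathcal T:=\sum_z\psi_z\otimes\mathbf e_z$. Evaluate $\mathcal T$ on three vectors with entries in $\{0,\pm1\}$, whose support sizes in increasing order are $s_1\leq s_2\leq s_3$. Any two of $i,j,z$ determine the third, so the value is a sum of at most $s_1s_2$ independent signs. There are $e^{O(ms_3)}$ triples of vectors with these sizes. By Hoeffding's inequality, with high probability every such value is $O(\sqrt{ms_1s_2s_3})$.

A unit vector whose entries have moduli $y_1\geq y_2\geq\dots$ is a combination of normalized $\{0,\pm1\}$ vectors with total weight
\[
\sum_k(y_k-y_{k+1})\sqrt k\leq\sum_k\frac{y_k}{\sqrt k}=O(\sqrt m).
\]
Hence $\|\mathcal T\|_{\spec}=O(m^2)$, and $h_1(P)\lesssim1/(ab)$.

The matrix $MP^\Gamma$ has the entry $\xi_{ij}\xi_{kl}$ in row $(i,l)$ and column $(k,j)$ whenever $(i,j)$ and $(k,l)$ are edges with $i+j=k+l$. In that case $i-l=k-j$. Thus $MP^\Gamma$ is block diagonal, with a block $H_w$ of size $a\binom mw$ for each $w=d(i,l)=d(k,j)$. We have $H_{m/2}=I$, and $H_w=0$ for $w>m/2$.

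Let $w<m/2$. In a given row $(i,l)$, the point $k$ determines the column. It must agree with $i$ on the $w$ coordinates where $i\neq l$, and differ from $i$ on $m/2-w$ of the others. By Chernoff's bound, we can fix $\mathcal I$ so that, for every $w<m/2$, each row of the symmetric matrix $H_w$ has at most
\[
\Delta_w\lesssim1+\pi\binom{m-w}{m/2}
\]
nonzero entries.

The two edges in each entry of $H_w$ are distinct, so \eqref{eq:decouple} lets us replace $\xi_{kl}$ by an independent copy $\xi'_{kl}$. Given $\xi'$, the coefficient matrix of $\xi_{ij}$ has at most one nonzero entry in each row and column, because $k$ and $l$ determine each other. The two variance matrices in \eqref{eq:khintchine} are therefore diagonal, with entries at most $\Delta_w$. This gives $\E\|H_w\|\lesssim\sqrt{\Delta_w}$.

Let $\Lambda$ be the diagonal matrix that equals $\|H_w\|/M$ on block $w$, and put
\[
\rho:=P+P^\Gamma+\Lambda.
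\]
Then $\rho=\rho^\Gamma$ and $\rho\succeq P$. Using $\binom mw\binom{m-w}{m/2}=\binom m{m/2}\binom{m/2}w$ and then Vandermonde's identity, we obtain
\[
\Delta_w\frac{\binom mw^2}{\binom m{m/2}^2}\lesssim1+\frac{\pi}{2^m}\binom mw\binom{m/2}w\leq1+\frac\pi{2^m}\binom{3m/2}{m/2}\leq1+\frac\pi{2^m}\Big(\frac{27}4\Big)^{m/2}=2.
\]
So each block contributes $\lesssim1$ to $\E\tr\Lambda$, and there are at most $m$ nonzero blocks. Markov's inequality completes the proof.
\end{proof}

\subsection{An explicit exponent}
We use only two copies of the seed, attached to a common mode, so that the bound on $h_1$ suffices. Each unfolding then has a seed on one side only. The other side is handled by a second partial transpose.

\begin{theorem}\label{thm:biquadratic}
For all large $n$, some biquadratic form on $\R^n\times\R^n$ has gap $\gtrsim n^{\eta}$, where
\[
\eta=\frac12+\frac{\log(32/27)}{8\log(64/27)}=0.5246\ldots
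\]
\end{theorem}

\begin{proof}
Take the largest even $m$ with $16(64/27)^m\leq n$, and apply Proposition~\ref{prop:matching}. Put
\[
\nu:=a^2,\qquad c:=\lfloor\nu/b\rfloor,\qquad K:=ab/R.
\]
Then $bc\leq\nu\leq n/4$ and $bc\gtrsim n$. Also $K$ is within a factor two of $(32/27)^{m/2}$, and $aR\geq b$. Write $P=CC^\T$ with $R$ columns. By \eqref{eq:marginal}, $\|P_A\|\lesssim1/a$ and $\|P_B\|\lesssim1/b$.

\emph{The form.} The two groups of variables are $(\bx_1,\bx_3)$ and $(\bx_2,\bx_4)$, where
\[
\bx_1\in\R^a\otimes\R^a,\qquad\bx_3\in\R^\nu,\qquad\bx_2,\bx_4\in\R^b\otimes\R^c.
\]
For an array $G$ of independent standard Gaussians, define
\[
\W_{(\alpha,\alpha'),(\beta,j),i,(\beta',j')}:=\sum_{r,r'=1}^R(C_\alpha)_{\beta r}(C_{\alpha'})_{\beta'r'}\,G_{r,j,i,r',j'}.
\]
The covariance of $\W$ is $P\otimes P\otimes I$, so $\E\|\W\|^2=c^2\nu$. For fixed unit vectors $\bx_2,\bx_3,\bx_4$, the variance of $\langle\W,\bx_1\otimes\dots\otimes\bx_4\rangle$ is a quadratic form in $\bx_1$. Its matrix is a Kronecker product of two $a\times a$ matrices, each of norm at most $h_1(P)$. Hence \eqref{eq:net} gives
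\begin{equation}\label{eq:spec2}
\E\|\W\|_{\spec}\lesssim\sqrt\nu/(ab).
\end{equation}

\emph{Its unfoldings.} The unfolding with rows $(1,2)$ and columns $(3,4)$ is $\W_{12}=(C\otimes I_{ac})Z$, where
\[
Z_{(\mu,\alpha),(i,\beta,j)}=\sum_r(C_\alpha)_{\beta r}\,G_{\mu,i,r,j}.
\]
Here $\mu$ stands for the first two indices of $G$ and takes $Rc$ values. Put $Y:=Z^\T Z$, a matrix on $\R^\nu\otimes\R^{bc}$. For all vectors $X$ and $X'$,
\begin{equation}\label{eq:cut2}
\langle X,\W_{12}X'\rangle^2\leq\langle X,(P\otimes I_{ac})X\rangle\,\langle X',YX'\rangle.
\end{equation}
We claim that
\begin{equation}\label{eq:pt}
\E\|Y^\Gamma\|\lesssim c\sqrt{aR/b}=\sqrt K\,Rc/b.
\end{equation}

The mean of $Y^\Gamma$ is $Rc\,I_\nu\otimes P_B\otimes I_c$, which has norm $\lesssim Rc/b$. For the fluctuation, let $\mathcal E_{\beta r\beta'r'}:=\sum_\alpha(C_\alpha)_{\beta r}(C_\alpha)_{\beta'r'}$. The entry of $Y^\Gamma$ in row $(i',\beta,j)$ and column $(i,\beta',j')$ is
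\[
\sum_{\mu,r,r'}\mathcal E_{\beta r\beta'r'}\,G_{\mu,i,r,j}\,G_{\mu,i',r',j'}.
\]
Apply \eqref{eq:decouple} and \eqref{eq:chaos}, with $s$ the index of the first Gaussian and $t$ that of the second. Each of the four resulting matrices is a Kronecker product of an unfolding of $\mathcal E$ and five identity tensors, one for each of $\mu,i,i',j,j'$. An identity tensor has norm one if its two indices lie on opposite sides. Otherwise its norm is the square root of its dimension. There are three cases.
\begin{enumerate}
\item Both $s$ and $t$ are on the column side; the row side is symmetric. The identities for $\mu,i,j'$ contribute $\sqrt{Rc\cdot\nu\cdot c}$. The unfolding of $\mathcal E$ with row index $\beta$ has Gram matrix
\[
\sum_{\alpha,\alpha'}(P_A)_{\alpha\alpha'}C_\alpha C_{\alpha'}^\T\preceq\|P_A\|P_B.
\]
So the norm is $\lesssim\sqrt{Rc^2\nu/(ab)}=c\sqrt{aR/b}$.
\item The index $s$ is on the column side and $t$ is on the row side. The identities for $i,i'$ contribute $\nu$. The unfolding of $\mathcal E$ is $\sum_\alpha C_\alpha\otimes C_\alpha^\T$. It is the product of the block row of the $C_\alpha\otimes I$ and the block column of the $I\otimes C_\alpha^\T$, each of norm $\|P_B\|^{1/2}$. So the norm is $\lesssim\nu/b\lesssim c$.
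\item The index $s$ is on the row side and $t$ is on the column side. The identities for $j,j'$ contribute $c$. The unfolding of $\mathcal E$ with row index $(\beta,r)$ has norm $\|P_A\|\leq1$. So the norm is at most $c$.
\end{enumerate}
Since $aR\geq b$, this proves \eqref{eq:pt}.

\emph{The functional.} Define
\[
\rho_{12}:=\frac{\rho\otimes I_{ac}}{ac},\qquad\rho_{34}:=\frac{Y+Y^\Gamma+\|Y^\Gamma\|I}{\sqrt K\,Rc^2\nu},\qquad\lambda:=\big(ac\cdot\sqrt K\,Rc^2\nu\big)^{-1/2}.
\]
Both matrices equal their partial transposes. We have $\tr\rho_{12}\lesssim1$. From $\E\tr Y=Rc^2\nu$ and \eqref{eq:pt}, we also have $\E\tr\rho_{34}\lesssim1$. By \eqref{eq:cut2},
\begin{equation}\label{eq:block}
\begin{bmatrix}\rho_{12}&-\lambda\W_{12}\\-\lambda\W_{12}^\T&\rho_{34}\end{bmatrix}\succeq0.
\end{equation}
Exchanging the roles of $\bx_2$ and $\bx_4$ gives matrices $\rho_{14}$ and $\rho_{32}$ with the same properties, for the unfolding with rows $(1,4)$ and columns $(3,2)$. Fix a typical outcome, and define
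\[
L(\bx_k\bx_k^\T\otimes\bx_l\bx_l^\T):=\rho_{kl}\quad(k=1,3;\ l=2,4),\qquad L(\bx_1\otimes\dots\otimes\bx_4):=-\lambda\W,
\]
with value zero on all other biquadratic monomials. The moment matrix of $L$ is the direct sum of \eqref{eq:block} and its counterpart. Thus $L$ is nonnegative on squares, and $L(g)\lesssim1$.

For $f:=\langle\W,\bx_1\otimes\dots\otimes\bx_4\rangle/\|\W\|_{\spec}$, the bound \eqref{eq:spec2} gives
\[
-L(f)=\frac{\lambda\|\W\|^2}{\|\W\|_{\spec}}\gtrsim\lambda\,c^2\sqrt\nu\,ab=\sqrt{bc}\;K^{1/4}\gtrsim n^\eta.
\]
The theorem follows from Lemma~\ref{lem:signs}.
\end{proof}

\subsection{Separable states}
A \emph{state} on $\mathbb C^n\otimes\mathbb C^n$ is a positive semidefinite matrix of trace one. It is \emph{separable} if it is a convex combination of states $\bu\bu^*\otimes\bv\bv^*$. The \emph{robustness of entanglement} of a state $\sigma$ is the least $t\geq0$ such that $(\sigma+t\omega)/(1+t)$ is separable for some separable state $\omega$.

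\begin{corollary}
For all large $n$ there is a state $\sigma=\sigma^\Gamma$ on $\mathbb C^n\otimes\mathbb C^n$, with real nonnegative entries, whose robustness of entanglement is at least $n^{0.524}$.
\end{corollary}

\begin{proof}
Take $f$ from Theorem~\ref{thm:biquadratic}, and let $\sigma$ be the moment matrix of an optimal solution of \eqref{eq:dnn}. Let $F$ be the real symmetric matrix that represents $f$ and satisfies $F=F^\Gamma$. Then $\tr(F(\bu\bu^*\otimes\bv\bv^*))$ depends only on the real parts of $\bu\bu^*$ and $\bv\bv^*$. For unit vectors it is therefore an average of values of $f$ on the real multi-sphere. Hence $|\tr(F\omega)|\leq1$ for every separable $\omega$. If $(\sigma+t\omega)/(1+t)$ is also separable, then $1+2t\geq|\tr(F\sigma)|\gtrsim n^\eta$.
\end{proof}

\section{Conclusions}
For every format with even degrees and total degree at least four, the DNN and SOS relaxations have instances that are polynomially harder than random ones. One nonnegative form that is not a sum of squares is enough to produce them. In particular, a worst case bound of order $n^{(D-2)/4+o(1)}$ is impossible for these relaxations.

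Three questions remain. The first is the exact exponent, which for biquadratic forms we only know to lie between $0.524$ and $1$. Any seed as in Proposition~\ref{prop:matching} with a larger value of $\log(ab/R)/\log a$, and with $b\leq\min\{a^2,aR\}$, would improve the lower bound. The second concerns higher orders. Our theorems are about the zero-th order relaxation, whereas the lower bounds for random tensors persist at higher levels of the SOS hierarchy \cite{HKP}. Seeds exist in every degree, but we have not extended the final Gaussian step to those levels. The third concerns formats with odd degrees, which are not treated here.

\begin{thebibliography}{99}
\bibitem{AMS} N.~Alon, A.~Moitra and B.~Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, \emph{J. Eur. Math. Soc.} 15 (2013).
\bibitem{AS} G.~Aubrun and S.~Szarek, Tensor products of convex sets and the volume of separable states on $N$ qudits, \emph{Phys. Rev. A} 73 (2006), 022109.
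\bibitem{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee and M.~Tulsiani, Weak decoupling, polynomial folds, and approximate optimization over the sphere, FOCS 2017; arXiv:1611.05998.
\bibitem{BGL} V.~Bhattiprolu, V.~Guruswami and E.~Lee, Sum-of-squares certificates for maxima of random tensors on the sphere, APPROX/RANDOM 2017.
\bibitem{Choi} M.-D.~Choi, Positive semidefinite biquadratic forms, \emph{Linear Algebra Appl.} 12 (1975), 95--100.
\bibitem{PG} V.~H.~de~la~Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.
\bibitem{Fei} U.~Feige, Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function, \emph{Combinatorica} 17 (1997), 79--90.
\bibitem{HP} U.~Haagerup and G.~Pisier, Bounded linear operators between $C^*$-algebras, \emph{Duke Math. J.} 71 (1993), 889--925.
\bibitem{HKP} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer, The power of sum-of-squares for detecting hidden structures, FOCS 2017.
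\bibitem{HSS} S.~Hopkins, J.~Shi and D.~Steurer, Tensor principal component analysis via sum-of-squares proofs, COLT 2015.
\bibitem{HPHH} K.~Horodecki, \L.~Pankowski, M.~Horodecki and P.~Horodecki, Low-dimensional bound entanglement with one-way distillable cryptographic key, \emph{IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{HST} S.~Hu, D.~Sun and K.-C.~Toh, Best nonnegative rank-one approximations of tensors, arXiv:1810.13372.
\bibitem{JWX} F.~Granha Jeronimo, P.~Wu and H.~Xu, An argmax principle for sum-of-squares relaxations on the sphere, arXiv:2608.02594.
\bibitem{LNQY} C.~Ling, J.~Nie, L.~Qi and Y.~Ye, Biquadratic optimization over unit spheres and semidefinite programming relaxations, \emph{SIAM J. Optim.} 20 (2009).
\bibitem{Nie} J.~Nie, Sum of squares methods for minimizing polynomial forms over spheres and hypersurfaces, \emph{Front. Math. China} 7 (2012).
\bibitem{NW} J.~Nie and L.~Wang, Semidefinite relaxations for best rank-1 tensor approximations, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014); arXiv:1308.6562.
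\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Pia} M.~Piani, Relative entropy of entanglement and restricted measurements, \emph{Phys. Rev. Lett.} 103 (2009), 160504.
\bibitem{Rez} B.~Reznick, On the absence of uniform denominators in Hilbert's 17th problem, \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{Tro} J.~A.~Tropp, An introduction to matrix concentration inequalities, \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.
\end{thebibliography}
\end{document}
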